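\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Ep}{\mathbb E_p}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Varp}{\mathrm{Var}_p}
\newcommand{\HT}{\widehat T_{\rm HT}}
\newcommand{\Td}{\widehat T_{\rm diff}}

\begin{document}

\title{What Stratum Labels Are Worth: Minimax Regression Estimation for High-Dimensional Stratified Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Regression estimators of a survey total, including the cross-fitted estimator SREG, can be computed from the weights and auxiliary variables without the stratum labels. We ask what this omission costs in high dimension. The setting is stratified simple random sampling with a fixed sampling fraction $1/d$, a bounded study variable, and at most $H$ strata, which may be related to the study variable in any way. With sample size $n$ and $p$ auxiliary variables, the minimax mean squared distance to the oracle difference estimator has order $p$ when the labels are known. Without them its order, in the worst case over auxiliary variables, is $p+\min(p^2,H^2,n)$. Thus for $p=o(n)$ the labels are dispensable in every population exactly when $\min(p,H)=o(\sqrt n)$, and a version of SREG then suffices. If $\min(p,H)/\sqrt n\to\infty$, no label-free estimator uniformly improves on the Horvitz--Thompson estimator to first order, even over populations in which the oracle removes almost all of its variance. For each individual auxiliary matrix, with $H$ unrestricted, a convex program determines the minimax risk within a factor of order $\log^3 n$. Labels for the sampled units alone restore the order $p$ with two sampled units per stratum, but not with one.
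\end{abstract}

\section{Introduction}

Survey practice assigns different jobs to different parts of the design. The weights and auxiliary variables produce the point estimate, usually by generalized regression (GREG) or calibration (Deville and S\"arndal, 1992). The stratum labels are needed for its standard error, and they are often collapsed or masked before the data are released. With a fixed number of auxiliary variables this does not affect the point estimate: GREG matches the oracle difference estimator to first order without using the labels.

When the auxiliary dimension $p$ grows with the sample size $n$, GREG can be biased (Ta et al., 2020; Chauvet and Goga, 2022). Kwon, Yang and Kim (2026) address this with the sample-split regression estimator, SREG, which assigns units to folds at random and so is also label-free. In their simulation the strata are cut from a variable that is correlated with the regression error and absent from the working model. There are four strata, and their theory for stratified sampling keeps the number $H$ of strata fixed.

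Many surveys have hundreds or thousands of strata. \emph{Can SREG, or any other estimator, still match the oracle without being told what the strata are?} We show that the answer changes when $\min(p,H)$ reaches $\sqrt n$. Beyond that point the labels carry information about the point estimate that cannot be recovered from the rest of the data. This happens under ordinary stratified sampling with equal, known weights.

Existing work on cross-fitting under stratification gives sufficient conditions for particular procedures. Lu, Shi, Liu and Ding (2025) construct folds from the known strata. An et al.\ (2026) characterize the designs under which uniformly random folds are conditionally independent. Their asymptotic framework has fixed $p$ and sampling covariances of order $1/n$, which in our setting bounds $H$. Karim (2026) holds out whole strata for adjusted group comparisons, and notes that public files cannot verify that masking is harmless. Lei and Ding (2021) and Lu, Yang and Wang (2025) correct high-dimensional regression adjustment under complete randomization.

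Whether inclusion probabilities adequately summarize a design was studied for model-based and Bayesian inference by Sugden and Smith (1984) and Rubin (1985). The lower bounds of Robins and Ritov (1997) and Zeng et al.\ (2024) concern selection probabilities that are ignored or unknown. Aronow and Lopatto (2026) treat minimax unbiased estimation with a known design. In our problem the selection probabilities are known exactly, and only the dependence among the selections is hidden. We know of no earlier lower bound for it.

For bounded outcomes, a fixed sampling fraction and arbitrary informative stratification, we establish: (i) the minimax rate $p+\min(p^2,H^2,n)$ for approximating the oracle without labels; (ii) asymptotic minimaxity of the Horvitz--Thompson (HT) estimator, in relative mean squared error, for post-stratification above the threshold; (iii) the minimax risk for every given auxiliary matrix and unrestricted $H$, within a logarithmic factor, together with a cross-fitted estimator that attains it; and (iv) the label information that restores the rate $p$. The main work lies in the lower bounds, which cover all estimators, including biased, nonlinear and randomized ones.

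Section~\ref{sec:setup} formulates the problem and Section~\ref{sec:method} introduces the estimators. Section~\ref{sec:theory} gives the minimax theory, Section~\ref{sec:labels} treats released labels, and Section~\ref{sec:end} concludes. All proofs are in the supplementary material that follows.

\section{Basic Setup}\label{sec:setup}

\subsection{Finite-population framework and oracle benchmark}

The population is $U=\{1,\dots,N\}$ and the target is $T=\sum_iy_i$. The auxiliary matrix $X$ is known for the whole population, and $P$ is the orthogonal projection onto its column space. We assume the following throughout.

\begin{enumerate}[label=(C\arabic*),leftmargin=*]
\item \textbf{Proportional stratified sampling.} $N=dn$, where $n\ge2$ and $d\ge2$ is a fixed integer. The population is partitioned into at most $H\le n$ strata of sizes $N_h=dn_h$. The sample $A$ consists of independent simple random samples without replacement of sizes $n_h$.
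\item \textbf{Bounded outcomes.} $|y_i|\le1$ for all $i$.
\end{enumerate}

No relation among $y$, $X$ and the strata is assumed or excluded. The symbols $\Ep$ and $\Varp$ refer to the sample and to any independent randomization in an estimator. Constants $c,C>0$ depend only on $d$ unless stated otherwise. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\langle B,Z\rangle=\sum_{ij}B_{ij}Z_{ij}$.

Let $I_i$ be the sample indicator, so that $\pi_i=1/d$, and put $\xi_i=I_i/\pi_i-1$. The matrix $\Sigma=\Ep\xi\xi^\top$ has entries
\begin{equation}\label{eq:Sigma}
\Sigma_{ii}=d-1,\qquad \Sigma_{ij}=-\frac{d-1}{N_h-1}\quad(i\ne j\text{ in stratum }h),
\end{equation}
and vanishes across strata. The HT estimator is $\HT=T+\xi^\top y$. The oracle difference estimator uses the census least-squares fit $Py$:
\[
\Td=\HT-W,\qquad W=\xi^\top Py .
\]

\subsection{Label-free estimators}

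An estimator is \emph{label-free} if it is a function of $X$, the weights, $A$, $(y_i)_{i\in A}$ and an independent random seed. It may depend on the bound $H$. This class contains GREG, calibration on $X$, and SREG with any learner trained on these data. Its minimax risk is
\[
\mathcal R_H(X)=\inf_{\widehat T\text{ label-free}}\ \sup_{y,\ \text{strata}}\ \Ep(\widehat T-\Td)^2,
\]
where the supremum is subject to (C1) and (C2). First-order equivalence to the oracle corresponds to a risk of $o(n)$. Since $\HT$ is observed, the task is to predict $W$.

\subsection{Diagnosing the effect of hidden strata}

Suppose that $X$ consists of indicators of $p$ cells, each with expected sample size $\mu=n/p$. The regression adjustment multiplies the sample surplus $u$ of a cell by an estimate of its mean. Hidden strata determine which kinds of unit can make up the surplus. If these tend to have large outcomes, the estimated mean moves by an amount of order $u/\mu$ and the adjustment by an amount of order $u^2/\mu$. These errors share a sign and sum to order $p$.

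The analyst cannot distinguish such a movement from a small change in the true cell mean. Our lower bounds make this confounding precise.

\section{Proposal: Cross-Fitting with a General Smoother}\label{sec:method}

\subsection{Construction}

As in Kwon, Yang and Kim (2026), draw independent uniform fold labels $\kappa_i\in\{1,\dots,K\}$, with $K\ge2$. For an $N\times N$ matrix $B$ determined by $X$, let
\[
\widehat m_i=\frac K{K-1}\sum_{j\in A:\ \kappa_j\ne\kappa_i}B_{ij}\frac{y_j}{\pi_j},
\qquad
\widehat T_B=\sum_{i\in U}\widehat m_i+\sum_{i\in A}\frac{y_i-\widehat m_i}{\pi_i}.
\]
The choice $B=P$ is SREG with least-squares coefficients computed from the known population Gram matrix $X^\top X$.

\subsection{Exact decomposition relative to the oracle}

With $\chi_{ij}=K(K-1)^{-1}1\{\kappa_i\ne\kappa_j\}$, expansion of $\sum_i\xi_i\widehat m_i$ gives
\begin{equation}\label{eq:dec}
\begin{split}
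\Td-\widehat T_B={}&\sum_{i\ne j}B_{ij}y_j\xi_i\xi_j-\sum_iB_{ii}y_i\xi_i-\xi^\top(P-B)y\\
&+\sum_{i\ne j}(\chi_{ij}-1)B_{ij}y_j\xi_i(1+\xi_j).
\end{split}
\end{equation}
Only the first term can have a nonzero mean, namely $\delta_B=\sum_{i\ne j}B_{ij}\Sigma_{ij}y_j$. The fluctuations obey bounds that do not involve $H$.

\begin{lemma}[Moments under stratified sampling]\label{lem:mom}
Under (C1), every fixed vector $b$ and matrix $G$ satisfy
\[
\Ep(b^\top\xi)^2\le2d\|b\|^2,\qquad \Varp(\xi^\top G\xi)\le8d^3\|G\|_F^2,\qquad \Ep(b^\top\xi)^4\le C\|b\|^4 .
\]
\end{lemma}

Define
\[
\|B\|_{\rm m}=\max_\tau\sum_{i:\ \tau(i)\ne i}|B_{i\tau(i)}|,\qquad
\|B\|_{\infty\to2}=\max_{\|v\|_\infty\le1}\|Bv\|,
\]
where $\tau$ ranges over permutations of $U$. The first quantity is the weight of a heaviest matching among the off-diagonal entries.

\begin{proposition}[Bias and variance of the remainder]\label{prop:up}
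Assume (C1), (C2) and $\operatorname{rank}X\le p$. Then $\Ep\widehat T_B-T=-\delta_B$, and
\[
\Varp(\widehat T_B-\Td)\le C\bigl(p+\|P-B\|_{\infty\to2}^2\bigr),\qquad
|\delta_B|\le d\|B\|_{\rm m},\qquad |\delta_P|\le d\min(p,2H).
\]
\end{proposition}

\subsection{Choice of the smoother}

Proposition~\ref{prop:up} suggests taking a minimizer $B^*$ of the convex program
\begin{equation}\label{eq:omega}
\omega(X)=\min_B\bigl\{\|B\|_{\rm m}+\|P-B\|_{\infty\to2}\bigr\}.
\end{equation}
The first term measures exposure to hidden strata, and the second measures the part of the regression adjustment that is given up. SREG and HT correspond to $B=P$ and $B=0$.

\section{Design-Based Minimax Theory}\label{sec:theory}

\begin{theorem}[Minimax rate without labels]\label{thm:rate}
Assume (C1) and (C2). For all $2\le p\le N$ and $1\le H\le n$,
\[
c\{p+\min(p^2,H^2,n)\}\ \le\ \sup_{\operatorname{rank}X\le p}\mathcal R_H(X)\ \le\ C\{p+\min(p^2,H^2,n)\}.
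\]
The upper bound is attained by $\widehat T_P$ if $\min(p,H)\le\sqrt n$, and by $\HT$ otherwise.
\end{theorem}

The same threshold holds for convergence in probability.

\begin{corollary}[When the weights are enough]\label{cor:iff}
Assume (C1) and (C2). A sequence of label-free estimators with $\widehat T-\Td=o_p(\sqrt n)$, uniformly over $y$, the strata and all $X$ of rank at most $p$, exists if and only if
\[
p=o(n)\qquad\text{and}\qquad\min(p,H)=o(\sqrt n).
\]
In that case the SREG estimator $\widehat T_P$ is such a sequence.
\end{corollary}

\begin{remark}[Relation to the conditions for SREG]
Stratified sampling satisfies the covariance condition (A2) of Kwon, Yang and Kim (2026) for every $H$. The predictor with $B=P$ also satisfies their consistency condition (A5) when $p=o(n)$, because each fit projects a vector with mean $y$ and bounded covariance operator. Hence their conditional fluctuation condition (A2$^*$) cannot be replaced by (A2). No label-free change of learner, folds or bias correction would permit that replacement.
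\end{remark}

An estimator that misses the oracle might still be expected to collect part of its gain. Above the threshold, no part of the gain can be guaranteed.

\begin{theorem}[Minimaxity of the HT estimator]\label{thm:HT}
Assume (C1), fix $\eta\in(0,1)$, and let $\min(p,H)/\sqrt n\to\infty$. There are $c_\eta>0$ and matrices $X$, each consisting of at most $p$ indicators of disjoint cells, with the following property. Let $\mathcal P_\eta$ be the set of binary outcome vectors and stratifications, with at most $H$ strata, for which
\[
\Varp(\HT)\ge c_\eta n,\qquad \Varp(\Td)\le\eta\,\Varp(\HT).
\]
Then $\mathcal P_\eta$ is nonempty for large $n$, and
\[
\inf_{\widehat T\text{ label-free}}\ \sup_{\mathcal P_\eta}\ \frac{\Ep(\widehat T-T)^2}{\Varp(\HT)}\ \longrightarrow\ 1 .
\]
\end{theorem}

These results concern the worst $X$. An analyst has one particular $X$ and needs to know whether it is vulnerable. The program \eqref{eq:omega} answers this question.

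\begin{theorem}[Minimax risk for a given auxiliary matrix]\label{thm:X}
Assume (C1) and (C2), with $H=n$. For every $X$ of rank $p\ge2$,
\[
c\Bigl\{p+\frac{\omega(X)^2}{\log^3N}\Bigr\}\ \le\ \mathcal R_n(X)\ \le\ C\bigl\{p+\omega(X)^2\bigr\}.
\]
The upper bound is attained by $\widehat T_{B^*}$.
\end{theorem}

\begin{remark}[Discussion of the theory]
Dimension alone does not decide the matter. Taking $B=P$ gives $\omega(X)\le\|P\|_{\rm m}\le N\max_{i\ne j}|P_{ij}|$. If $X$ has independent standard Gaussian entries, each $2P_{ij}$ with $i\ne j$ is a difference of two $\mathrm{Beta}(p/2,(N-p)/2)$ variables. A union bound then gives $\|P\|_{\rm m}=O_p(\sqrt{p\log N}+\log N)$. For such $X$, $\widehat T_P$ matches the oracle under every stratification if $p\log N=o(N)$, whereas cell indicators defeat every label-free estimator at $p\asymp\sqrt n$.

Equal weights are not essential. Lemma~\ref{lem:mom} and Proposition~\ref{prop:up} hold for all stratum sampling fractions $\pi_h\ge1/d$, with $\pi_h^{-1}-1$ in place of $d-1$ in \eqref{eq:Sigma}. Theorems~\ref{thm:rate} and~\ref{thm:X} therefore hold over this larger class too.
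\end{remark}

\section{Recovering the Oracle from Released Labels}\label{sec:labels}

\subsection{Labels on the frame and labels on the sample}

Given the labels, one can estimate the bias and remove it, in the manner of Hartley and Ross (1954). Let $A_h$ be the sample in stratum $h$, and put
\[
\widehat\delta_{\rm F}=\sum_{j\in A}\frac{y_j}{\pi_j}\sum_{i\in U\setminus\{j\}}P_{ij}\Sigma_{ij},
\qquad
\widehat\delta_{\rm S}=-\sum_h\frac{d(d-1)}{n_h-1}\sum_{i\ne j\in A_h}P_{ij}y_j .
\]
The first expression needs the partition of the whole frame. The second needs only the \emph{sample labels}, by which we mean the partition of $A$ into the sets $A_h$.

\begin{proposition}[Value of the labels]\label{prop:lab}
Assume (C1) and (C2), and let $X$ have rank $p\ge2$.
\begin{enumerate}[label=(\alph*)]
\item For every stratification, $\widehat T=\widehat T_P+\widehat\delta_{\rm F}$ is design-unbiased and satisfies $\Ep(\widehat T-\Td)^2\le Cp$.
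\item If every $n_h\ge2$, the same holds for $\widehat T_P+\widehat\delta_{\rm S}$.
\item Over designs with every $n_h=1$, the minimax risk with sample labels equals $\mathcal R_n(X)$.
\item Even under simple random sampling, every estimator has $\sup_y\Ep(\widehat T-\Td)^2\ge p/4$.
\end{enumerate}
\end{proposition}

The usual reason for drawing two units per stratum is variance estimation. Parts (b) and (c) give a second reason, which concerns the point estimate.

\subsection{A label-free diagnostic}

Although the bias of SREG cannot always be removed, it can be bounded from the data. The off-diagonal entries of $\Sigma$ are nonpositive, so by Lemma~\ref{lem:mom} the statistic $\widehat\gamma=-\sum_{i\ne j}|P_{ij}|\xi_i\xi_j$ satisfies
\[
\Ep\widehat\gamma\ge|\delta_P|,\qquad\Varp(\widehat\gamma)\le8d^3p .
\]
Hence $|\delta_P|\le\widehat\gamma+(8d^3p/\alpha)^{1/2}$ with probability at least $1-\alpha$, simultaneously for all $y$ satisfying (C2).

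\section{Concluding Remarks}\label{sec:end}

Cross-fitting prevents a unit's outcome from entering its own prediction. It leaves the dependence between different units of the same stratum. For bounded outcomes and $p=o(n)$, SREG with the population Gram matrix tolerates this dependence whenever $\min(p,H)=o(\sqrt n)$, and in the worst case no label-free method does better.

The results have limits. They are theoretical, and we report no numerical study. The least favorable strata depend on the outcomes, so the lower bounds need not apply if stratification is known to be non-informative. The constants depend on the sampling fraction. We do not know whether the logarithmic factor in Theorem~\ref{thm:X} can be removed, or what replaces $\omega(X)$ when $H$ is restricted.

\appendix
\renewcommand{\thesection}{S\arabic{section}}
\section*{Supplementary Material}

Below, $\E$ and $\PP$ also average over a prior on the outcomes and strata. A Bayes risk is a lower bound for the corresponding minimax risk.

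\section{Upper bounds and released labels}

\begin{proof}[Proof of Lemma~\ref{lem:mom}]
The first bound follows from \eqref{eq:Sigma}. For the second, we may take $G$ symmetric. The spectral gap of the Bernoulli--Laplace chain (Diaconis and Shahshahani, 1987) states that, for a simple random sample from $m$ units,
\[
\Var f(\xi)\le\frac1{2m}\sum_{i<j}\E\{f(\xi^{ij})-f(\xi)\}^2,
\]
where $\xi^{ij}$ is $\xi$ with coordinates $i$ and $j$ exchanged. By the Efron--Stein inequality, these bounds add over strata. For $f=\xi^\top G\xi$ and $i,j$ in one stratum,
\[
f(\xi^{ij})-f(\xi)=(\xi_j-\xi_i)(G_i-G_j)^\top(\xi+\xi^{ij}),
\]
where $G_i$ is column $i$. Since $|\xi_j-\xi_i|\le d$ and $\xi^{ij}$ has the law of $\xi$, the second moment of this difference is at most $16d^3(\|G_i\|^2+\|G_j\|^2)$. Summation gives the second bound. The third follows by taking $G=bb^\top$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:up}]
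The $\chi_{ij}$, $i<j$, are uncorrelated and independent of $A$, with mean $1$ and variance at most $1$. So the last term in \eqref{eq:dec} has mean zero and variance at most $C\|B\|_F^2$. Lemma~\ref{lem:mom} bounds the variances of the other terms by $C(\|B\|_F^2+\|P-B\|_{\infty\to2}^2)$. Averaging over random sign vectors shows that $\|\cdot\|_F\le\|\cdot\|_{\infty\to2}$. Hence $\|B\|_F\le\sqrt p+\|P-B\|_{\infty\to2}$, which proves the variance bound.

Let $\mathcal Z$ be the set of matrices with zero diagonal whose absolute row and column sums are at most $1$. By Birkhoff's theorem,
\begin{equation}\label{eq:birk}
\|B\|_{\rm m}=\max_{Z\in\mathcal Z}\langle B,Z\rangle .
\end{equation}
Let $\Sigma_0$ be the off-diagonal part of $\Sigma$. Then $\delta_B=\langle B,\Sigma_0\operatorname{diag}(y)\rangle$ and $d^{-1}\Sigma_0\operatorname{diag}(y)\in\mathcal Z$, so $|\delta_B|\le d\|B\|_{\rm m}$.

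On stratum $h$, $\Sigma_0$ has eigenvalue $-(d-1)$ once and $(d-1)/(N_h-1)$ with multiplicity $N_h-1$. Its operator and nuclear norms are thus at most $d$ and $2dH$, while those of $P$ are at most $1$ and $p$. Trace duality gives the bound on $\delta_P$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lab}]
(a) The statistic $\widehat\delta_{\rm F}$ is the HT estimator of $\delta_P$. By Cauchy--Schwarz,
\begin{equation}\label{eq:row}
\sum_j\Bigl(\sum_{i\ne j}|P_{ij}\Sigma_{ij}|\Bigr)^2\le d^2\|P\|_F^2=d^2p .
\end{equation}
Its variance is therefore at most $Cp$, and Proposition~\ref{prop:up} gives the claim.

(b) Write $\pi_{ij}=\Ep I_iI_j$. We have $\widehat\delta_{\rm S}=(\mathbf 1+\xi)^\top G(\mathbf 1+\xi)$, where $G_{ii}=0$ and $G_{ij}=P_{ij}\Sigma_{ij}y_j\pi_i\pi_j/\pi_{ij}$. Its mean is $\delta_P$. Since $n_h\ge2$, we have $\pi_i\pi_j/\pi_{ij}\le2$. By \eqref{eq:row}, each of $\|G\|_F^2$, $\|G\mathbf 1\|^2$ and $\|G^\top\mathbf 1\|^2$ is at most $Cp$. Apply Lemma~\ref{lem:mom} and Proposition~\ref{prop:up}.

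(c) The partition of $A$ into singletons carries no information. Moreover, any design in (C1) is obtained by splitting each stratum uniformly at random into groups of size $d$ and drawing one unit per group. Its risk is therefore an average of risks under designs with all $n_h=1$.

(d) Let the $y_j$ be independent fair signs. The Bayes risk for $W$ is $\E\sum_{j\notin A}(P\xi)_j^2$. Let $b$ be column $j$ of $P$, centered to have sum zero, so that $(P\xi)_j=b^\top\xi$. Given $j\notin A$, this variable has mean $-b_jN/(N-1)$ and variance
\[
v\Bigl\{\|b\|^2-\frac N{N-1}b_j^2\Bigr\},\qquad v=\frac{d^2n(N-1-n)}{(N-1)(N-2)}\ge1 .
\]
Its conditional second moment is thus at least $\|b\|^2$. Summing over $j$, the risk is at least $(1-1/d)(p-\mathbf 1^\top P\mathbf 1/N)\ge(p-1)/2\ge p/4$.
\end{proof}

\section{Lower bounds for post-stratification}

We construct a variable that has conditional mean zero given the data and is strongly correlated with $W$. This is the argument behind the van Trees inequality (Gill and Levit, 1995), applied to a random target.

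\subsection*{The prior}

Fix $\alpha\in(0,1/2)$ and a positive Lipschitz density $g$ on $[\alpha,1-\alpha]$, symmetric about $1/2$ and extended by zero. In this section constants may also depend on $\alpha$ and $g$. Put
\[
\psi(\theta)=\int_{-\infty}^\theta(\tfrac12-t)g(t)\,dt,\qquad
g_1(\theta)=\theta g(\theta)+\rho\psi(\theta),\qquad g_0=g-g_1 .
\]
The function $\psi$ is Lipschitz on $\mathbb R$ and vanishes outside $[\alpha,1-\alpha]$. Choose $\rho_*\in(0,1]$ so that $g_0,g_1\ge c$ on that interval whenever $|\rho|\le\rho_*$. For $0<\rho_0\le\rho_*$, draw $\rho$ from the density $\lambda(\rho)\propto(\rho_0^2-\rho^2)_+^2$, which has Fisher information $10/\rho_0^2$.

Let $q\ge2$ and $\mu=\lfloor n/q\rfloor\ge\mu_0$, where $\mu_0$ is a large constant, and put $\ell=\lceil\alpha\mu\rceil$. Let $X$ consist of the indicators of $q$ disjoint cells of size $d\mu$. Any remaining units have $y=0$ and form one stratum.

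Given $\rho$, draw independent pairs $(\theta_k,b_k)\in\mu^{-1}\mathbb Z\times\{0,1\}$, $k=1,\dots,q$, with mass function $g_b(\theta)/\sum_jg(j/\mu)$. Give the value $1$ to a uniformly chosen set of $d\mu\theta_k$ units in cell $k$, and the value $0$ to the others. From each cell $k$, choose uniformly $d\ell$ units with value $b_k$, and pool all the chosen units into one stratum. In each cell, the remaining ones form a stratum and so do the remaining zeros. After empty strata are dropped, (C1) holds with at most $2q+2$ strata.

Let $\ell+u_k$ be the number of sampled units of the pooled stratum that lie in cell $k$. The vector $u$ is centered multivariate hypergeometric and independent of $(\rho,\theta,b)$. It satisfies
\[
\sum_ku_k=0,\qquad \ell/4\le\E u_k^2\le\ell,\qquad \E|u_k|^3\le C\mu^{3/2},
\]
the last by Lemma~\ref{lem:mom}. The sample counts in all other strata are fixed, so
\begin{equation}\label{eq:cell}
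W=dW_0,\quad W_0=\sum_ku_k\theta_k,\qquad \HT-T=d\sum_ku_kb_k .
\end{equation}

\subsection*{The score}

Cell $k$ contains $\mu+u_k$ sampled units, of which $\mu t_k$ are ones, where $t_k=\theta_k+b_kv_k$ and $v_k=u_k/\mu$. Given these counts, the positions within cells are uniform, whatever $(\rho,\theta,b)$ is. Hence $(u,t)$ is sufficient for $(\rho,\theta,b)$ in the data $D$.

Given $(u,\rho)$, the $t_k$ are independent, with mass functions proportional to $f_k(t)=g_0(t)+g_1(t-v_k)$. The normalizing constant and support do not depend on $\rho$, and $f_k\ge c$ on the support. The score for $\rho$ and the posterior mean of $b_k$ are
\[
S_k=\frac{\psi(t_k-v_k)-\psi(t_k)}{f_k(t_k)},\qquad
\widetilde b_k=\E(b_k\mid D,\rho)=\frac{g_1(t_k-v_k)}{f_k(t_k)} .
\]
Put $S=\sum_kS_k$, $\zeta=\sum_ku_k\widetilde b_k$ and $V=\mu\{S+\lambda'(\rho)/\lambda(\rho)\}$. Since $\int\partial_\rho\{\lambda\prod_kf_k(t_k)\}\,d\rho=0$,
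\begin{equation}\label{eq:orth}
\E(V\mid D)=0 .
\end{equation}
We claim that
\begin{equation}\label{eq:approx}
\E(\mu S-W_0)^2\le Cq\sqrt\mu,\qquad \E(\zeta-W_0)^2\le Cq(\sqrt\mu+\rho_0^2\mu).
\end{equation}

To prove this, suppose first that $\theta_k\in[\alpha+|v_k|,1-\alpha-|v_k|]$. Then $t_k$ and $t_k-v_k$ lie in $[\alpha,1-\alpha]$, within $|v_k|$ of $\theta_k$. Lipschitz continuity gives $f_k(t_k)=g(\theta_k)+O(|v_k|)$ and
\[
\mu S_k=u_k\{\theta_k-\tfrac12+O(|v_k|)\},\qquad \widetilde b_k=\theta_k+O(\rho_0+|v_k|).
\]
If $u_k\ne0$, the remaining values of $\theta_k$ have conditional probability at most $C|v_k|$, and $|\mu S_k|\le C|u_k|$ holds always. Consequently, given $(u,\rho)$, the variables
\[
\mu S_k-u_k(\theta_k-\tfrac12)\qquad\text{and}\qquad u_k(\widetilde b_k-\theta_k)
\]
have second moments at most $C|u_k|^3/\mu$ and $C(|u_k|^3/\mu+\rho_0^2u_k^2)$, respectively. Each family is conditionally independent over $k$. The first has conditional means zero. The second has conditional means $u_k\E(b_1-\theta_1\mid\rho)$, which sum to zero. Adding the variances and using $\sum_ku_k=0$ proves \eqref{eq:approx}.

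\begin{proof}[Proof of Theorem~\ref{thm:rate}]
The upper bound follows from Proposition~\ref{prop:up} and $\Ep W^2\le2dN$.

For the lower bound take $\alpha=1/4$, $g$ uniform and $\rho_0=\rho_*$. We have $\E W_0^2=q\,\E u_1^2\,\Var(\theta_1)\asymp q\mu$. Since $W_0$ is independent of $\rho$, \eqref{eq:approx} gives, for $\mu_0$ large enough,
\[
\E(W_0V)=\E(W_0\mu S)\ge cq\mu,\qquad \E V^2\le C(q\mu+\mu^2).
\]
By \eqref{eq:orth} and Cauchy--Schwarz, every predictor $\widehat W_0(D)$ satisfies
\[
\E(\widehat W_0-W_0)^2\ge\frac{\{\E(W_0V)\}^2}{\E V^2}\ge c\min(q\mu,q^2)\ge c'\min(n,q^2).
\]
Take $q=\min(p,\lfloor H/2\rfloor-1,\lfloor n/\mu_0\rfloor)$. If $q\ge2$, we obtain the bound $c\min(p^2,H^2,n)$. Otherwise that minimum is at most a constant. In both cases Proposition~\ref{prop:lab}(d) supplies the term $p$ and completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:iff}]
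Sufficiency follows from Proposition~\ref{prop:up}. Conversely, suppose that $\widehat W=\HT-\widehat T$ satisfies $\widehat W-W=o_p(\sqrt n)$ uniformly. Truncate $\widehat W$ at $\pm t\sqrt n$. Since $\Ep W^4\le Cn^2$ by Lemma~\ref{lem:mom}, the truncated predictor has risk at most $o(n)+Cn/t^2$ for each fixed $t$. The minimax risk is therefore $o(n)$, and Theorem~\ref{thm:rate} gives both conditions.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:HT}]
Choose $\alpha$ small and $g$ concentrated near its endpoints, so that $\int\theta(1-\theta)g(\theta)\,d\theta<\eta/8$. Take $q=\min(p,\lfloor H/2\rfloor-1,\lfloor n^{3/4}\rfloor)$ and $\rho_0=(\mu/q)^{1/4}$. Then $\mu\to\infty$ and $\rho_0\to0$.

By \eqref{eq:cell} and \eqref{eq:orth}, $\E(\HT-T\mid D)=d\,\E(\zeta-V\mid D)$. By \eqref{eq:approx},
\[
\E(\zeta-V)^2\le C\bigl(q\sqrt\mu+\rho_0^2q\mu+\mu^2/\rho_0^2\bigr)=o(n).
\]
Thus $\HT$ differs from the posterior mean of $T$ by $o(\sqrt n)$ in $L^2$. Uniformly over label-free estimators,
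\begin{equation}\label{eq:bayes}
\E(\widehat T-T)^2\ge\E\,\Varp(\HT)-o(n).
\end{equation}

Put $s^2=d^2q(q-1)^{-1}\E u_1^2\asymp\mu$ and $\bar b=q^{-1}\sum_kb_k$. From \eqref{eq:cell},
\[
\Varp(\HT)=s^2q\,\bar b(1-\bar b),\qquad \Varp(\Td)\le s^2\sum_k(b_k-\theta_k)^2 .
\]
Uniformly in $\rho$, we have $\E(b_k\mid\rho)=1/2+o(1)$ and $\E\{(b_k-\theta_k)^2\mid\rho\}\le\eta/8+o(1)$. By Hoeffding's inequality, with probability at least $1-Ce^{-cq}$,
\[
\bar b(1-\bar b)\ge1/5\qquad\text{and}\qquad\sum_k(b_k-\theta_k)^2\le\eta q/5 .
\]
For a suitable $c_\eta$, the prior therefore gives $\mathcal P_\eta$ at least this probability.

We may truncate $\widehat T$ to $[-N,N]$. The complement of $\mathcal P_\eta$ then contributes $O(N^2e^{-cq})=o(1)$ to the left side of \eqref{eq:bayes}. Since $\E\,\Varp(\HT)\ge cn$, the supremum of the risk ratio is at least $1-o(1)$. The HT estimator has ratio $1$.
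\end{proof}

\section{Proof of Theorem~\ref{thm:X}}

The upper bound is Proposition~\ref{prop:up} with $B=B^*$. For the lower bound we obtain a hard prior from the dual of \eqref{eq:omega}, in the spirit of Donoho and Liu (1991). The dual solution specifies a random matching, whose pairs share a stratum. We then show that the effect of the matching on the observed outcomes can be absorbed into a small shift of a Gaussian regression function.

\subsection*{Step 1: duality}

The norm $\|\cdot\|_{\infty\to2}$ is the support function of $\mathcal C=\operatorname{conv}\{uv^\top:\|u\|\le1,\ \|v\|_\infty\le1\}$. By \eqref{eq:birk} and the minimax theorem,
\[
\omega(X)=\max_{Z\in\mathcal Z\cap\mathcal C}\langle P,Z\rangle .
\]
Write a maximizer as a finite convex combination $\sum_l\lambda_lu^l(v^l)^\top$. The vectors $u_i=(\sqrt{\lambda_l}u_i^l)_l$ and $v_j=(\sqrt{\lambda_l}v_j^l)_l$ satisfy
\begin{equation}\label{eq:fact}
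Z_{ij}=u_i^\top v_j,\qquad\sum_i\|u_i\|^2\le1,\qquad\|v_j\|\le1 .
\end{equation}
The diagonal of $Z$ is zero. Averaging over disjoint sets $\mathcal I,\mathcal J\subset U$ of size $\lfloor n/2\rfloor$ therefore gives a choice with
\[
\sum_{i\in\mathcal I,\,j\in\mathcal J}P_{ij}Z_{ij}\ge\omega(X)/(9d^2).
\]
Set $Z$ to zero outside $\mathcal I\times\mathcal J$. It remains in $\mathcal Z$, so $\|Z\|\le1$, and \eqref{eq:fact} holds on $\mathcal I\times\mathcal J$. Relabel the units so that $\mathcal J=\{1,\dots,\lfloor n/2\rfloor\}$.

\subsection*{Step 2: random strata}

The \emph{matching law} with edge weights $w'$ gives each matching $M$, not necessarily perfect, probability proportional to $\prod_{ij\in M}w'_{ij}$. Let $F_i$ indicate that $i$ is unmatched. Let $m_i$ be its mean, and let $m_i^{-j}$ be the corresponding mean after vertex $j$ is deleted. Conditioning on the partner of $j$ gives the recursion of Heilmann and Lieb (1972):
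\begin{equation}\label{eq:HL}
m_j=\Bigl(1+\sum_iw'_{ij}m_i^{-j}\Bigr)^{-1},\qquad \PP(ij\in M)=w'_{ij}m_i^{-j}m_j .
\end{equation}

Put $w_{ij}=w_{ji}=|Z_{ij}|/8$ for $i\in\mathcal I$ and $j\in\mathcal J$, with all other weights zero. The matrix $\Gamma=\sum_{l\ge1}(4w)^l$ is symmetric and has row sums at most $1$. For any weights $w'\le4w$ and $i\ne j$,
\begin{equation}\label{eq:infl}
|m_i^{-j}-m_i|\le\Gamma_{ij},\qquad\|\operatorname{Cov}(F)\|\le2 .
\end{equation}
Indeed, \eqref{eq:HL} and induction on the number of vertices give
\[
|m_i^{-j}-m_i|\le w'_{ij}+\sum_{k\ne j}w'_{ik}\Gamma_{kj}\le\Gamma_{ij}.
\]
The second bound follows because $\operatorname{Cov}(F_i,F_j)=m_j(m_i^{-j}-m_i)$.

Draw $M$ from the matching law with weights $w$, and let $f_i=\E F_i\ge8/9$. Take $n$ strata with $d$ places each. Give each matched pair, and each unmatched unit of $\mathcal I\cup\mathcal J$, a separate stratum. Fill all vacant places uniformly at random with the other units, called \emph{fillers}. Sample one unit per stratum.

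Given $M$, the law of $(I_i)_{i\in\mathcal I\cup\mathcal J}$ has density
\begin{equation}\label{eq:lik}
\prod_{ij\in M}\bigl\{1-\xi_i\xi_j/(d-1)^2\bigr\}
\end{equation}
with respect to independent Bernoulli$(1/d)$ variables. Each factor lies in $[0,2]$. Given $M$ and these indicators, the sampled fillers form a uniform subset whose size is determined by the indicators. They give no further information on $M$.

For $i\in\mathcal I$ define
\[
z_i=1-\xi_i/(d-1)\in[0,2],\qquad \nu_i=z_iF_i-f_i,\qquad \widetilde Z_{ij}=Z_{ij}/f_i .
\]
Extend these objects by zero when needed, and write $Z_j,\widetilde Z_j,w_j$ for columns. For every fixed $b\in\mathbb R^{\mathcal I}$,
\begin{equation}\label{eq:four}
\E(b^\top\nu)^4\le C\|b\|^4 .
\end{equation}
To see this, take $\|b\|=1$. For $|t|\le1$, tilting the law of $M$ by $\exp(tb^\top F)$ gives a matching law with weights at most $4w$. By \eqref{eq:infl}, the cumulant generating function of $b^\top F$ has second derivative at most $2$ on $[-1,1]$. Hence $\E\exp\{\pm b^\top(F-f)\}\le e$. The other part of $b^\top\nu$ is a multiple of $\sum_ib_iF_i\xi_i$. Given $M$, the $\xi_i$ in this sum are independent, centered and bounded, so its fourth moment is bounded too.

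\subsection*{Step 3: outcomes}

For $j\in\mathcal J$, put $s_j=1+\sum_iw_{ij}f_i$ and
\[
\sigma_j=\begin{cases}s_j\widetilde Z_{ij}/w_{ij}&\text{if }ij\in M,\\[2pt] -s_j\sum_iZ_{ij}&\text{if $j$ is unmatched.}\end{cases}
\]
Then $|\sigma_j|\le11$.

Let $L=\lceil\log_2N\rceil$. As in the Rademacher--Menshov argument, the binary expansion of $j-1$ partitions $\{1,\dots,j-1\}$ into dyadic intervals, with at most one of each of $L$ lengths. Let $\mathcal D(j)$ consist of these intervals and the set $\{0\}$. Independently of the strata and sample, draw independent standard Gaussian scalars $g_j$ and vectors $G_Q$, one for each set $Q$ that occurs. Put
\[
\theta_j=\alpha\Bigl(g_j+\sum_{Q\in\mathcal D(j)}G_Q^\top v_j\Bigr),\qquad \alpha=c_1/L .
\]
Let $[\theta_j]$ denote $\theta_j$ truncated to $[-1/2,1/2]$. Given everything so far, let the $y_j\in\{-1,1\}$, $j\in\mathcal J$, be independent with means $[\theta_j]+\epsilon\sigma_j$. Set $y=0$ elsewhere. These means do not involve the sample, so given the strata and $y$, the sample follows (C1).

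We compare the law $\PP_0$, for $\epsilon=0$, with the law $\PP_\epsilon$, for $\epsilon=c_2L^{-3/2}$, where $c_2\le1/100$. Put $c_0=1/\{4(d+3)\}$. Since $\Var(\theta_j)\le\alpha^2(L+2)$, a union bound lets us fix $c_1$ so that the event $\Omega=\{\max_j|\theta_j|\le1/4\}$ fails with probability at most $c_0/20$.

\subsection*{Step 4: the two experiments are close}

Work under $\PP_\epsilon$. Start with $\mathcal F_0=\sigma(\xi)$. At step $j$, reveal $g_j$ and the $G_Q$ with $\max Q=j-1$. These determine $\theta_j$ together with the past. Then reveal $y_j$ if $j\in A$. Call the resulting sigma-field $\mathcal F_j$, and put $\nu^{(j)}=\E(\nu\mid\mathcal F_j)$. The Gaussians revealed at step $j$ are independent of $(M,\mathcal F_{j-1})$.

Given $\mathcal F_{j-1}$, $M$ again has a matching law. Its weights are $w$ multiplied by the factors in \eqref{eq:lik} and, at each observed $k<j$, by a ratio of likelihoods of $y_k$. That ratio is at most $0.61/0.39<2$, so \eqref{eq:infl} applies.

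For $j\in A$, the edges at $j$ have posterior weights $w_{ij}z_i$. Put $\bar\nu_i=z_im_i^{-j}-f_i$, computed under this posterior law. Then \eqref{eq:HL} gives
\[
\phi_j:=\E(\sigma_j\mid\mathcal F_{j-1})=\frac{s_j\widetilde Z_j^\top\bar\nu}{s_j+w_j^\top\bar\nu}.
\]
The denominator is at least $1$, both linear forms are bounded, and $|\bar\nu_i-\nu_i^{(j-1)}|\le2\Gamma_{ij}$. Define $r_j=\phi_j-\widetilde Z_j^\top\nu^{(j-1)}$ for $j\in A$, and $r_j=0$ otherwise. It follows that
\[
|r_j|\le|\widetilde Z_j^\top\nu^{(j-1)}|\,|w_j^\top\nu^{(j-1)}|+C\sum_i|Z_{ij}|\Gamma_{ij}.
\]
By \eqref{eq:four}, Jensen's inequality and Cauchy--Schwarz, the first term has second moment at most $C\|Z_j\|^4$. Since $|Z_{ij}|\le\|u_i\|$,
\[
\|Z_j\|^4\le\sum_i|Z_{ij}|\,\|u_i\|^2,\qquad
\Bigl(\sum_i|Z_{ij}|\Gamma_{ij}\Bigr)^2\le\sum_i\Gamma_{ij}\|u_i\|^2 .
\]
Summing over $j$ and using \eqref{eq:fact}, we obtain
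\begin{equation}\label{eq:r}
\sum_j\E r_j^2\le C .
\end{equation}

Let $D_{\{0\}}=\nu^{(0)}$, and let $D_Q=\nu^{(\max Q)}-\nu^{(\min Q-1)}$ for the other $Q$. Thus $\nu^{(j-1)}=\sum_{Q\in\mathcal D(j)}D_Q$. Shift the Gaussians by setting
\[
g_j'=g_j+\frac\epsilon\alpha r_j,\qquad G_Q'=G_Q+\frac\epsilon\alpha\sum_{i\in\mathcal I}D_{Q,i}\frac{u_i}{f_i}.
\]
If $\theta'$ is formed from the primed variables in the same way as $\theta$, then
\begin{equation}\label{eq:shift}
\theta_j'=\theta_j+\epsilon\bigl(\widetilde Z_j^\top\nu^{(j-1)}+r_j\bigr).
\end{equation}
Let $\Lambda$ be the expected sum of the squared norms of all shifts. The martingale increments $D_Q$ of a given length are orthogonal. Also $\E\|\sum_i\nu_iu_i/f_i\|^2\le C$, by \eqref{eq:fact} and \eqref{eq:four}. Together with \eqref{eq:r}, this gives
\[
\Lambda\le CL\epsilon^2/\alpha^2=Cc_2^2/c_1^2 .
\]

We compare the laws of $(\xi,g',G',y_A)$ under $\PP_\epsilon$ and $\PP_0$; under $\PP_0$ all shifts vanish. The law of $\xi$ is the same in both. The shifts at step $j$ are $\mathcal F_{j-1}$-measurable, so the primed variables and the data generate the same filtration $(\mathcal F_j)$.

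On $\Omega$, an observed $y_j$ has conditional mean $\theta_j+\epsilon\phi_j=\theta_j'=[\theta'_j]$, given the past and the new Gaussians. This is also its conditional mean under $\PP_0$. On $\Omega$ the log likelihood ratio therefore contains only the Gaussian terms:
\[
\mathcal L=\sum\bigl(h^\top G+\tfrac12\|h\|^2\bigr),
\]
where the sum runs over the unprimed Gaussians $G$ and their shifts $h$. The linear part is a martingale with second moment $\Lambda$. The total variation distance between the two laws is consequently at most
\begin{equation}\label{eq:TV}
\PP_\epsilon(\Omega^c)+\E(1-e^{-\mathcal L})_+\le c_0/20+\sqrt\Lambda+\Lambda/2\le c_0/10,
\end{equation}
once $c_2$ is a sufficiently small constant.

\subsection*{Step 5: the oracle adjustments are far apart}

Let $a=P\xi$, so that $W=a^\top y$ and $\E\|a\|^2\le2dp$. We first show that
\begin{equation}\label{eq:sep}
\E\Bigl|\sum_ja_j\bigl(\widetilde Z_j^\top\nu^{(j-1)}+r_j\bigr)+\langle P,Z\rangle\Bigr|\le CL\sqrt p .
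\end{equation}

\emph{The main term.} Put $Y=P\widetilde Z^\top$. Then $\|Y\|_F^2\le Cp$, $\sum_if_iY_{ii}=\langle P,Z\rangle$, and
\[
a^\top\widetilde Z^\top\nu=\xi^\top Y(F-f)-(d-1)^{-1}\xi^\top Y\operatorname{diag}(F)\xi .
\]
The first term has second moment at most $Cp$, by Lemma~\ref{lem:mom} and \eqref{eq:infl}. Given the strata, the quadratic form $\xi^\top Y\operatorname{diag}(F)\xi$ has variance at most $Cp$ and mean
\[
(d-1)\sum_iF_iY_{ii}-\sum_iF_i\sum_{k\sim i}Y_{ki},
\]
where $k\sim i$ means that $k\ne i$ shares the stratum of $i$. If $i$ is unmatched, every such $k$ is a filler, and each filler has probability at most $1/n$ of being one. The last sum thus has expected absolute value at most $n^{-1}\sum_{k,i}|Y_{ki}|\le C\sqrt p$. By \eqref{eq:infl}, $\sum_iF_iY_{ii}$ has variance at most $Cp$. Hence
\[
\E|a^\top\widetilde Z^\top\nu+\langle P,Z\rangle|\le C\sqrt p .
\]
By Jensen's inequality, the same holds with $\nu^{(0)}$ in place of $\nu$.

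\emph{The remaining terms.} We have
\[
\sum_ja_j\widetilde Z_j^\top(\nu^{(j-1)}-\nu^{(0)})=\sum_{Q\ne\{0\}}b_Q^\top D_Q,\qquad b_Q=\sum_{j:\ Q\in\mathcal D(j)}a_j\widetilde Z_j .
\]
For intervals of one length, the index sets defining the $b_Q$ are disjoint, so $\sum_Q\|b_Q\|^2\le C\|a\|^2$. Given $\xi$, the corresponding terms are orthogonal. Each has second moment at most $\Var(b_Q^\top\nu\mid\xi)\le8\|b_Q\|^2$, by \eqref{eq:infl}. Summing over the $L$ lengths gives an $L^2$ norm of at most $CL\sqrt p$. Finally, $\E|a^\top r|\le C\sqrt p$ by \eqref{eq:r}. This proves \eqref{eq:sep}.

The outcome noise $\sum_ja_j(y_j-[\theta_j]-\epsilon\sigma_j)$ has second moment at most $2dp$. Put $\Delta=c_2L^{-3/2}\langle P,Z\rangle$. By \eqref{eq:shift}, \eqref{eq:sep} and $\epsilon L\le1$, on $\Omega$ we have
\begin{equation}\label{eq:gap}
W-a^\top\theta'=\begin{cases}\mathcal E&\text{under }\PP_0,\\ \Delta+\epsilon a^\top\sigma+\mathcal E&\text{under }\PP_\epsilon,\end{cases}
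\qquad\E|\mathcal E|\le C\sqrt p .
\end{equation}

Given the strata, $S=a^\top\sigma=\xi^\top P\sigma$ is a sum of independent centered variables, each uniform on a list of $d$ values. Conditionally, therefore, $\E S^4\le(d+3)(\E S^2)^2$. Unless $S=0$, Cauchy--Schwarz and H\"older's inequality give
\[
\PP(S>0)\ge\frac{(\E|S|)^2}{4\E S^2}\ge\frac{(\E S^2)^2}{4\E S^4}\ge c_0 .
\]
In either case, $\PP_\epsilon(a^\top\sigma\ge0)\ge c_0$.

\subsection*{Step 6: conclusion}

Suppose that $\Delta\ge C_1\sqrt p$, where $C_1$ is so large that $|\mathcal E|>\Delta/4$ has probability at most $c_0/10$ under both laws. For a label-free predictor $\widehat W$, let $\mathcal B$ be the event $\widehat W-a^\top\theta'>\Delta/2$. By \eqref{eq:gap},
\begin{align*}
\PP_0(|\widehat W-W|\ge\Delta/4)&\ge\PP_0(\mathcal B)-c_0/5,\\
\PP_\epsilon(|\widehat W-W|\ge\Delta/4)&\ge c_0-\PP_\epsilon(\mathcal B)-c_0/5 .
\end{align*}
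The event $\mathcal B$ depends only on $(\xi,g',G',y_A)$ and the seed. By \eqref{eq:TV}, the two probabilities on the left sum to at least $c_0/2$. Hence $\mathcal R_n(X)\ge c\Delta^2$.

If $\Delta<C_1\sqrt p$, the same conclusion follows from Proposition~\ref{prop:lab}(d). That proposition also gives $\mathcal R_n(X)\ge p/4$ in all cases. Since $\Delta\ge c\,\omega(X)L^{-3/2}$, the theorem follows. \qed

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}\small
\item An, Z., Dagdoug, M., Haziza, D. and Till\'e, Y. (2026). Agnostic model-assisted estimation with machine learning for survey data. arXiv:2609.10904.
\item Aronow, P. M. and Lopatto, P. (2026). Minimax unbiased estimation for finite populations with bounded outcomes. arXiv:2605.20572.
\item Chauvet, G. and Goga, C. (2022). Asymptotic efficiency of the calibration estimator in a high-dimensional data setting. \emph{J. Statist. Plann. Inference} 217, 177--187.
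\item Deville, J.-C. and S\"arndal, C.-E. (1992). Calibration estimators in survey sampling. \emph{J. Amer. Statist. Assoc.} 87, 376--382.
\item Diaconis, P. and Shahshahani, M. (1987). Time to reach stationarity in the Bernoulli--Laplace diffusion model. \emph{SIAM J. Math. Anal.} 18, 208--218.
\item Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, III. \emph{Ann. Statist.} 19, 668--701.
\item Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli} 1, 59--79.
\item Hartley, H. O. and Ross, A. (1954). Unbiased ratio estimators. \emph{Nature} 174, 270--271.
\item Heilmann, O. J. and Lieb, E. H. (1972). Theory of monomer-dimer systems. \emph{Comm. Math. Phys.} 25, 190--232.
\item Karim, M. E. (2026). Cross-fitting for adjusted group comparisons in surveys with one sampled cluster per stratum. arXiv:2612.16125.
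\item Kwon, Y., Yang, S. and Kim, J. K. (2026). Sample-split REGression SREG: A robust estimator for high-dimensional survey data. arXiv:2604.07636.
\item Lei, L. and Ding, P. (2021). Regression adjustment in completely randomized experiments with a diverging number of covariates. \emph{Biometrika} 108, 815--828.
\item Lu, X., Shi, L., Liu, H. and Ding, P. (2025). Conditional cross-fitting for unbiased machine-learning-assisted covariate adjustment in randomized experiments. arXiv:2508.15664.
\item Lu, X., Yang, F. and Wang, Y. (2025). Debiased regression adjustment in completely randomized experiments with moderately high-dimensional covariates. \emph{Ann. Statist.} 53.
\item Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. \emph{Stat. Med.} 16, 285--319.
\item Rubin, D. B. (1985). The use of propensity scores in applied Bayesian inference. In \emph{Bayesian Statistics 2}, 463--472.
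\item Sugden, R. A. and Smith, T. M. F. (1984). Ignorable and informative designs in survey sampling inference. \emph{Biometrika} 71, 495--506.
\item Ta, T., Shao, J., Li, Q. and Wang, L. (2020). Generalized regression estimators with high-dimensional covariates. \emph{Statist. Sinica} 30, 1135--1154.
\item Zeng, Z., Balakrishnan, S., Han, Y. and Kennedy, E. H. (2024). Causal inference with high-dimensional discrete covariates. arXiv:2405.00118.
\end{list}

\end{document}
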